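\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\db}{\bar\partial}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\vskip 5pt\noindent\emph{#1}\par}

\title{The number of inputs needed for stabilization:\\
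a frequency-domain criterion with a dimension-free cost bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear system on a complex Hilbert space with an admissible control
operator, it is determined how many scalar inputs must be added to make it
exponentially stabilizable, when the new control operator may be any admissible
one. It is shown that $m$ inputs suffice if and only if the $(m+1)$-th smallest
singular value of the Hautus operator has a lower bound $\delta\in(0,1]$ on the
closed right half-plane. In that case $m$ normalized inputs achieve a quadratic
cost of at most $\exp(C\delta^{-2})$. The constant $C$ depends only on the growth
and admissibility constants of the given system, and not on $m$ or on the
dimension. The exponent $2$ is optimal. Generic and rapid stabilization are also
treated, and applications are given.
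\end{abstract}

\section{Introduction}

Before a feedback law can be designed, one has to decide how many actuators to
use. In finite dimensions the answer follows from the Hautus test \cite{Hautus}:
one needs as many inputs as the largest geometric multiplicity of an unstable
eigenvalue. This rule remains true for parabolic equations on bounded domains
\cite{BT,Fattorini}. It fails for general evolution equations, because distinct
modes can become indistinguishable at high frequencies. Even for matrices it
says nothing about the cost, which may explode as the dimension grows. This
paper gives a frequency-domain quantity that determines the number of inputs for
every $C_0$-semigroup on a Hilbert space, and that bounds the best cost from both
sides, independently of the dimension.

\subsection{Notation}

Hilbert spaces are complex and separable, and inner products are linear in the
first variable. We write $\lambda=x+\ii\tau$,
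$\partial=\frac12(\partial_x-\ii\partial_\tau)$,
$\db=\frac12(\partial_x+\ii\partial_\tau)$ and
$\Sigma(a,b):=\{\lambda\in\CC:a<\re\lambda<b\}$. The space of square integrable
antiholomorphic functions from a strip $\Sigma$ to a Hilbert space $X$ is denoted
by $\mathcal A(\Sigma;X)$. The two-sided Laplace transform is
$\hat f(\lambda):=\int_\RR e^{-\lambda t}f(t)dt$. For a linear operator $L$
between Hilbert spaces and an integer $m\ge0$, we set
\[
 s_m(L):=\inf_{\substack{X\subset D(L)\\ \dim X=m+1}}\
 \max_{\varphi\in X,\ \|\varphi\|=1}\|L\varphi\|
 \qquad(\inf\emptyset:=+\infty).
\]
For a matrix, this is the $(m+1)$-th smallest singular value.

\subsection{Control problem}

Let $H$ and $U$ be Hilbert spaces. The system $[A,B]$ is
\begin{equation}\label{sys}
 y'(t)=Ay(t)+Bu(t),\qquad t>0.
\end{equation}
We work under the standing assumptions of \cite{KWY}:
\begin{enumerate}
\item[$(A_1)$] $A$ generates a $C_0$-semigroup $S(\cdot)$ on $H$. We fix $M\ge1$
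and $\omega\ge0$ with $\|S(t)\|\le Me^{\omega t}$.
\item[$(A_2)$] $B\in\LL(U;H_{-1})$, where $H_{-1}$ is the dual of $H_1:=D(A^*)$
with pivot space $H$.
\item[$(A_3)$] $B$ is admissible, that is,
$\|B\|_\ad:=\sup\{\|B^*S^*(\cdot)\psi\|_{L^2(0,1;U)}:\psi\in H_1,\
\|\psi\|_H\le1\}<+\infty$.
\end{enumerate}
Each $y_0\in H$ and $u\in L^2(\RR^+;U)$ then determine a solution
$y(\cdot;y_0,u)\in C([0,+\infty);H)$, see \cite[Chapter 4]{TW}. The \emph{cost}
of $[A,B]$ is
\[
 J(A,B):=\sup_{\|y_0\|\le1}\ \inf_u\int_0^\infty
 \big(\|y(t;y_0,u)\|^2+\|u(t)\|^2\big)dt .
\]
We call $[A,B]$ \emph{stabilizable} if $J(A,B)<+\infty$, and \emph{rapidly
stabilizable} if $[A+\beta I,B]$ is stabilizable for every $\beta>0$. These
properties are equivalent to exponential and rapid stabilizability by feedback,
see \cite{FLT,LWXY} and \cite[Remark 1.4, Lemma 3.2]{KWY}.

Let $\mathcal B_m$ be the space of admissible operators
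$B_1\in\LL(\CC^m;H_{-1})$, with the norm $\|\cdot\|_\ad$. Adding $m$ scalar
inputs to \eqref{sys} gives the system $[A,(B,B_1)]$:
\[
 y'(t)=Ay(t)+Bu(t)+B_1v(t),\qquad v(t)\in\CC^m .
\]
We ask when some $B_1\in\mathcal B_m$ makes this system stabilizable, and we want
to estimate
\[
 J_m(A,B):=\inf\big\{J(A,(B,B_1)):B_1\in\mathcal B_m,\ \|B_1\|_\ad\le1\big\}.
\]
The case $B=0$ concerns the total number of inputs that $A$ requires.

\subsection{Motivation and novelty}

\noindent{\bf Motivation.}
Consider the Hautus operator
\[
 P(\lambda)\psi:=\big((\lambda I-A^*)\psi,\ B^*\psi\big)\in H\times U,
 \qquad \psi\in H_1,
\]
as an unbounded operator in $H$. Kunisch, Wang and Yu \cite{KWY} studied the
condition (HESI)$_\beta$, which asks that $\|\psi\|\le C\|P(\lambda)\psi\|$ for
$\re\lambda>-\beta$. They showed that every stabilizable system satisfies it for
some $\beta>0$, and they proved the converse for several classes of generators.
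Their condition tests a given control operator. However, if $[A,(B,B_1)]$ passes
the test, then $P(\lambda)$ is bounded below on $\Ker B_1^*$, which has
codimension at most $m$. This suggests using their inequality, with $m$
exceptional directions allowed at each frequency, to count the missing inputs.
The difficulty is that the exceptional directions vary with $\lambda$, while one
operator $B_1$ must detect all of them.

\vskip 5pt
\noindent{\bf Novelty.}
We show that this count is exact, without any compactness, normality or spectral
assumption. We also show that no surplus of inputs is needed to keep the cost
bounded, however large $m$ and $\dim H$ are. The proof places the exceptional
directions in a vector bundle of rank $m$ over a strip. The curvature of this
bundle is bounded independently of $m$, and a holomorphic frame of it produces
the new actuators.

\subsection{Main results}

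\begin{definition}
The \emph{Hautus constant of order $m$} of $[A,B]$ is
\[
 \delta_m(A,B):=\inf_{\re\lambda\ge0}s_m(P(\lambda)).
\]
\end{definition}

The function $\lambda\mapsto s_m(P(\lambda))$ is $1$-Lipschitz when it is finite.
Hence $\delta_0(A,B)>0$ if and only if (HESI)$_\beta$ holds for some $\beta>0$.

\begin{theorem}\label{T1}
Assume $(A_1)$--$(A_3)$, let $m\ge0$ and write $\delta_m:=\delta_m(A,B)$.
\begin{enumerate}
\item[$(i)$] There is $B_1\in\mathcal B_m$ for which $[A,(B,B_1)]$ is
stabilizable if and only if $\delta_m>0$.
\item[$(ii)$] If $\delta_m>0$, then
\begin{equation}\label{main}
 \frac1{2\delta_m}\le J_m(A,B)\le\exp\big(C\max\{1,\delta_m^{-2}\}\big),
\end{equation}
where $C$ depends only on $M$, $\omega$ and an upper bound for $\|B\|_\ad$. In
particular, $C$ is independent of $m$, $H$ and $U$.
\end{enumerate}
\end{theorem}

\begin{remark}
We add four comments on Theorem \ref{T1}.
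\begin{enumerate}
\item[$(i)$] The lower bound is attained for $A=-\delta I$ on $\CC^{m+1}$ and
$B=0$. The exponent $2$ in the upper bound is optimal for every $m\ge1$, already
for matrices of norm at most $2$ (Proposition \ref{sharp}).
\item[$(ii)$] Let $[A_n,B_n]$ be systems with common growth and admissibility
constants, and let $m_n\ge0$ be arbitrary integers. Then
$\sup_nJ_{m_n}(A_n,B_n)<+\infty$ if and only if $\inf_n\delta_{m_n}(A_n,B_n)>0$.
\item[$(iii)$] For $m=0$ nothing has to be constructed, and the theorem says that
the necessary condition of \cite{KWY} is sufficient. If also $B=0$, this is the
Gearhart--Pr\"uss--Huang theorem. Our subject is the case $m\ge1$.
\item[$(iv)$] No constraint is placed on the location of the new actuators, and
$B_1$ is in general unbounded. This cannot be avoided: finitely many bounded
inputs never stabilize a unitary group on an infinite-dimensional space
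\cite{JN}. On the other hand, going beyond admissible operators does not reduce
the number of inputs (Remark \ref{weak}).
\end{enumerate}
\end{remark}

The second theorem shows that generic actuators work, and it covers rapid
stabilization.

\begin{theorem}\label{T2}
Assume $(A_1)$--$(A_3)$ and let $m\ge1$.
\begin{enumerate}
\item[$(i)$] If $\delta_m(A,B)>0$, then the operators $B_1$ for which
$[A,(B,B_1)]$ is stabilizable form an open dense subset of $\mathcal B_m$.
\item[$(ii)$] There is $B_1\in\mathcal B_m$ for which $[A,(B,B_1)]$ is rapidly
stabilizable if and only if $\delta_m(A+\beta I,B)>0$ for every $\beta>0$. These
operators then form a dense $G_\delta$ subset of $\mathcal B_m$.
\end{enumerate}
\end{theorem}

The third theorem describes the generators that finitely many inputs can
stabilize.

\begin{theorem}\label{T3}
Assume $(A_1)$ and that $\delta_m(A,0)>0$ for some $m$. Then $H=H_s\oplus H_u$,
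with closed $S(\cdot)$-invariant subspaces, and $S(\cdot)$ is exponentially
stable on $H_s$. The space $H_u$ has a Riesz basis of subspaces consisting of
spectral subspaces of $A$ of uniformly bounded finite dimension.
\end{theorem}

\subsection{Related works}

\begin{itemize}
\item Fattorini \cite{Fattorini} and Badra and Takahashi \cite{BT} related the
number of controls to multiplicities of eigenvalues. For parabolic systems, the
minimal number and the genericity of suitable actuators are in \cite{BT}. With a
bounded control operator of finite rank, stabilizability forces a
finite-dimensional unstable part \cite{JN}. In Theorems \ref{T1} and \ref{T2} the
unstable part may be infinite-dimensional, and for $B\ne0$ it need not split off.

\item For unbounded control operators, necessary frequency-domain conditions were
found by Rebarber and Zwart \cite{RZ}, Weiss and Rebarber \cite{WR} and in
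\cite{KWY}. Our lower bound uses their Laplace transform argument. Jacob and
Zwart \cite{JZ1} obtained a splitting into a stable part and an exactly
controllable part under an additional hypothesis. Theorem \ref{T3} is of the same
kind, but starts from a condition on $A$ alone. Generators with a Riesz basis of
eigenvectors and finitely many inputs or outputs are studied in \cite{JZ2,HL}.
For bounded $A$, Takahashi \cite{Takahashi} characterized exact controllability
by Hautus inequalities.

\item In finite dimensions, the effect of eigenvalue clustering on the control
energy and on the decay rate is estimated in \cite{Olshevsky,EY}. The role of the
rank in optimal actuator design is studied in \cite{TZ}. We do not know of a
published bound like \eqref{main} for non-normal matrices.

\item The proof borrows several ideas from complex analysis and geometry. Solving
a B\'ezout equation by weighted $L^2$ estimates goes back to H\"ormander
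\cite{Hormander}. The use of curvature in the operator corona problem is
developed by Treil and Wick \cite{TreilWick}. Holomorphic frames that are unitary
on the boundary come from \cite{WM}, see also \cite{CS,Donaldson}. Our
interpolation of unitary matrices on a grid is in the spirit of \cite{Luscher}.
\end{itemize}

\subsection{Plan of this paper}

Section 2 gives a criterion for stabilizability on a strip, and a way to turn
functions of the frequency into control operators. The main theorems are proved
in Section 3 and applied in Section 4. The Appendix contains a lemma on
holomorphic frames and the example showing optimality.

\section{A criterion for stabilization on a strip}

Until the end of the proof of Theorem \ref{T1}, the letters $c,C,C_1,C_2$ denote
positive constants that depend only on $M$, $\omega$ and an upper bound for
$\|B\|_\ad$. Put $\varrho:=\omega+3$. Fix a smooth nondecreasing function $\chi$
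with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,+\infty)$. For
$\re\lambda>-2$, define
\[
 N(\lambda):=\varrho\big((\lambda+\varrho)I-A^*\big)^{-1},\qquad
 Q(\lambda):=P(\lambda)N(\lambda)=\big(\varrho(I-N(\lambda)),\,B^*N(\lambda)\big).
\]

\begin{lemma}\label{LQ}
Assume $(A_1)$--$(A_3)$. For $\re\lambda>-2$ we have
$\|B^*N(\lambda)\|\le2M\varrho\|B\|_\ad$ and
\begin{equation}\label{compare}
 \big(\varrho^{-1}+s_m(P(\lambda))^{-1}\big)^{-1}\le s_m(Q(\lambda))
 \le M\varrho\,s_m(P(\lambda)).
\end{equation}
The function $Q$ is holomorphic, and $\|Q\|+\|Q'\|\le C$ for $\re\lambda\ge-1$.
Suppose that $\delta_m(A,B)>0$, and let
\begin{equation}\label{delta}
 \delta:=\tfrac13\min\{1,\delta_m(A,B)\}.
\end{equation}
Then, for $\re\lambda\ge-\delta$, there is an orthogonal projection $\Pi_\lambda$
in $H$ of rank at most $m$ with
\begin{equation}\label{proj}
 \delta\|(I-\Pi_\lambda)\varphi\|\le\|Q(\lambda)\varphi\|
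 \quad\text{for }\varphi\in H.
\end{equation}
\end{lemma}

\begin{proof}
For $\varphi\in H_1$ we have
$B^*N(\lambda)\varphi=\varrho\int_0^\infty e^{-(\lambda+\varrho)t}
B^*S^*(t)\varphi\,dt$. The integral over $(n,n+1)$ has norm at most
$Me^{-n}\|B\|_\ad\|\varphi\|$, which gives the first estimate. Also
$\|N(\lambda)\|\le M\varrho$. So $Q$ is bounded, and Cauchy's inequality bounds
$Q'$.

The operator $N(\lambda)$ maps $H$ bijectively onto $H_1$. If
$\psi=N(\lambda)\varphi$, then $Q(\lambda)\varphi=P(\lambda)\psi$ and
$\varphi=\psi+\varrho^{-1}(\lambda I-A^*)\psi$. Hence
$(M\varrho)^{-1}\|\psi\|\le\|\varphi\|\le\|\psi\|+\varrho^{-1}\|P(\lambda)\psi\|$,
and \eqref{compare} follows.

For $\re\lambda\ge-\delta$ we have $s_m(P(\lambda))\ge2\delta$, so that
$s_m(Q(\lambda))\ge\delta$. The spectral projection of $|Q(\lambda)|$ for the
interval $[0,\delta)$ therefore has rank at most $m$, and it satisfies
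\eqref{proj}.
\end{proof}

By the first estimate, $\|\cdot\|_\ad$ dominates the norm of
$\LL(\CC^m;H_{-1})$. With Fatou's lemma, this shows that $\mathcal B_m$ is a
Banach space.

The next result is a quantitative variant of \cite[Theorem 2.1]{KWY}, in which a
strip replaces the half-plane.

\begin{theorem}\label{strip}
Assume $(A_1)$--$(A_3)$. Let $0<d\le1$, $\Gamma\ge1$ and
$\Sigma':=\Sigma(-d,\omega+2)$. Suppose that for every
$h\in\mathcal A(\Sigma';H)$ there is $\zeta\in\mathcal A(\Sigma';H\times U)$ with
$Q^*\zeta=h$ and $\|\zeta\|_{L^2}\le\Gamma\|h\|_{L^2}$. Then
$J(A,B)\le Cd^{-1}\Gamma^C$.
\end{theorem}

\begin{proof}
Fix $y_0\in H$ and $R\ge1$. Let $f(t):=\chi'(t)S(t+R)y_0$, which is supported in
$[0,1]$, and let $h(\lambda):=N(\lambda)^*\hat f(\bar\lambda)$. Then
$\|h\|_{L^2}\le Ce^{\omega R}\|y_0\|$. Take the corresponding $\zeta$. The
function $\mu\mapsto\zeta(\bar\mu)$ is holomorphic and square integrable on
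$\Sigma'$. By the Paley--Wiener theorem for strips, it equals $(\hat y,-\hat u)$
for functions $y,u$ on $\RR$ with
\begin{equation}\label{PW}
 \int_\RR\big(\|y\|^2+\|u\|^2\big)p\,dt\le C\Gamma^2e^{2\omega R}\|y_0\|^2,
 \qquad p(t):=\int_{-d}^{\omega+2}e^{-2xt}dx .
\end{equation}
Note that $p(t)\ge d$ for $t\ge0$ and $p(t)\ge e^{2(\omega+1)|t|}$ for $t\le0$.
Pairing $Q^*\zeta=h$ with $N^{-1}\psi$ gives
\[
 \langle\hat y(\mu),(\bar\mu I-A^*)\psi\rangle-\langle\hat u(\mu),B^*\psi\rangle
 =\langle\hat f(\mu),\psi\rangle\quad\text{for }\mu\in\Sigma',\ \psi\in H_1 .
\]
Thus $y'=Ay+Bu+f$ in $L^2_{\rm loc}(\RR;H_{-1})$. By $(A_3)$, $y$ is continuous
in $H$ and obeys the variation of constants formula. Averaging that formula over
initial times in $(-R-1,-R)$, we obtain
\[
 \|y(-R)\|\le C\|(y,u)\|_{L^2(-R-1,-R)}\le C_1\Gamma e^{-R}\|y_0\|,
\]
where we may take $C_1\ge1$. Choose $R:=1+\log(C_1\Gamma)$. Then $y_1:=-y(-R)$
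satisfies $\|y_1\|\le\frac12\|y_0\|$.

On $[-R,+\infty)$, the function $y(t)+(1-\chi(t))S(t+R)y_0$ solves \eqref{sys}
with control $u$ and initial state $y_0-y_1$. By \eqref{PW}, its cost is at most
$Cd^{-1}\Gamma^C\|y_0\|^2$. Repeat the construction with $y_1$ in place of $y_0$,
and so on. The resulting trajectories and controls are geometrically summable in
$L^2$. Their sum starts from $y_0$ and has the required cost.
\end{proof}

We now construct control operators. Let $k(z):=\int_0^1\chi'(s)e^{-zs}ds$. This
entire function is positive on $\RR$, decreases rapidly in every vertical strip,
and satisfies $k(0)=1$. For a bounded, piecewise continuous function
$w:\varrho+\ii\RR\to\LL(H;\CC^m)$, set
\begin{equation}\label{wt}
 \widetilde w(\lambda):=\frac1{2\pi\ii}\int_{\re z=\varrho}
 w(z)\frac{k(z-\lambda)}{z-\lambda}\,dz,\qquad\lambda\in\Sigma(-1,\omega+2).
\end{equation}

\begin{lemma}\label{real}
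There are $B_w\in\mathcal B_m$ and a holomorphic function
$Z:\Sigma(-1,\omega+2)\to\LL(H\times U;\CC^m)$ such that
\begin{equation}\label{realid}
 B_w^*N(\lambda)=\widetilde w(\lambda)+Z(\lambda)Q(\lambda),\qquad
 \|B_w\|_\ad+\sup\|Z\|\le C\|w\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
When $e^{-\varrho\cdot}f\in H^1(\RR;H)$, put
$\mathcal I_tf:=\frac1{2\pi\ii}\int_{\re z=\varrho}e^{zt}w(z)\hat f(z)dz$. The
Cauchy--Schwarz inequality and Plancherel's theorem give, for every $\tau\in\RR$,
\begin{equation}\label{I}
 |\mathcal I_0f|\le\|w\|_\infty\|e^{-(\varrho+\ii\tau)\cdot}f\|_{H^1},\qquad
 \|e^{-\varrho t}\mathcal I_tf\|_{L^2(dt)}
 \le\|w\|_\infty\|e^{-\varrho\cdot}f\|_{L^2}.
\end{equation}
Define $B_w^*\psi:=\mathcal I_0\big(\chi S^*(\cdot)\psi\big)$. By the first
inequality, $B_w^*\in\LL(H_1;\CC^m)$. For $t\in[0,1]$,
\[
 B_w^*S^*(t)\psi=\mathcal I_t\big(\chi(\cdot-t)S^*(\cdot)\psi\big)
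 =\mathcal I_t\big(\chi S^*(\cdot)\psi\big)
 -\int_0^t\mathcal I_t\big(\chi'(\cdot-\sigma)S^*(\cdot)\psi\big)d\sigma .
\]
Minkowski's inequality and the second inequality in \eqref{I} now give
$\|B_w\|_\ad\le C\|w\|_\infty$.

Let $r_\lambda(s)\varphi:=\int_0^se^{\lambda(s-t)}S^*(t)\varphi\,dt$. Then
$S^*(s)\psi=e^{\lambda s}\psi-r_\lambda(s)(\lambda I-A^*)\psi$. The Laplace
transform of $\chi e^{\lambda\cdot}$ is $k(z-\lambda)/(z-\lambda)$. Therefore
\[
 B_w^*\psi=\widetilde w(\lambda)\psi-Z_0(\lambda)(\lambda I-A^*)\psi,\qquad
 Z_0(\lambda)\varphi:=\mathcal I_0(\chi r_\lambda\varphi).
\]
We have $\|r_\lambda(s)\|\le Mse^{(\varrho-1)s}$ and
$(\partial_s-\lambda)r_\lambda(s)\varphi=S^*(s)\varphi$. So $Z_0$ is holomorphic,
and \eqref{I} with $\tau=\im\lambda$ gives $\|Z_0\|\le C\|w\|_\infty$. Clearly
$\|\widetilde w\|\le C\|w\|_\infty$ as well. Finally, take
$\psi=N(\lambda)\varphi$, so that $\psi=\varphi-\varrho^{-1}(\lambda I-A^*)\psi$.
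We obtain \eqref{realid} with $Z:=(-Z_0-\varrho^{-1}\widetilde w,\ 0)$.
\end{proof}

\section{Proofs of the main theorems}

Two lemmas keep our constants independent of $m$.

\begin{lemma}\label{align}
Let $V,V'\in\LL(H;\CC^m)$ be partial isometries, with $\Pi:=V^*V$ and
$\Pi':=V'^*V'$. There is a unitary $m\times m$ matrix $\Theta$ such that
\[
 \|(V'-\Theta V)\varphi\|\le2\|(I-\Pi)\varphi\|+\|(I-\Pi')\varphi\|
 \quad\text{for }\varphi\in H.
\]
\end{lemma}

\begin{proof}
Write the square matrix $T:=V'V^*$ as $\Theta|T|$ with $\Theta$ unitary. Then
$V'-\Theta V=V'(I-\Pi)-\Theta(I-|T|)V$. Since $0\le|T|\le I$,
\[
 \|(I-|T|)V\varphi\|\le\|(I-T^*T)V\varphi\|=\|V(I-\Pi'\Pi)\varphi\|
 \le\|(I-\Pi')\varphi\|+\|(I-\Pi)\varphi\|. \qedhere
\]
\end{proof}

For a smooth function $a$ of $\lambda$, whose values are bounded operators on a
Hilbert space, set
\[
 \bar D_a:=\db-a,\qquad D_a:=\partial+a^*,\qquad
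 F(a):=[\bar D_a,D_a]=\partial a+\db a^*-[a,a^*].
\]
The formal adjoint of $\bar D_a$ is $-D_a$. Consequently, if $\gamma$ is a smooth
unitary function and $\gamma^{-1}\bar D_a\gamma=\bar D_{a_0}$, then
\begin{equation}\label{gauge}
 \gamma^{-1}D_a\gamma=D_{a_0},\qquad \gamma^{-1}F(a)\gamma=F(a_0).
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{frame}
Let $a:\Sigma(x_0,x_1)\to\CC^{m\times m}$ be smooth, with $\|F(a)\|\le\kappa$.
There is a smooth invertible matrix function $g$ on this strip such that
\[
 \db g=-ga,\qquad \|g(\lambda)^{\pm1}\|\le\exp\big(\kappa(x-x_0)(x_1-x)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
The proof has seven steps.

\step{Step 1. We prove the necessity and the lower bound.}

Let $B_1\in\mathcal B_m$ and $J(A,(B,B_1))<J<+\infty$. Each $y_0$ has a
trajectory with $\|(y,u)\|_{L^2}^2\le J\|y_0\|^2$. For $\psi\in\Ker B_1^*$, it
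satisfies
\begin{equation}\label{tested}
 \langle y(t),\psi\rangle=\langle y_0,\psi\rangle
 +\int_0^t\big(\langle y,A^*\psi\rangle+\langle u,B^*\psi\rangle\big)ds
 \quad\text{for a.e. }t>0.
\end{equation}
Taking Laplace transforms, we get
$\langle y_0,\psi\rangle=\langle(\hat y(\bar\lambda),-\hat u(\bar\lambda)),
P(\lambda)\psi\rangle$ for $\re\lambda>0$. Hence
$\|P(\lambda)\psi\|\ge(2\re\lambda/J)^{1/2}\|\psi\|$. For $\re\lambda\ge0$ and
$\sigma:=1/(2J)$, it follows that
\[
 \|P(\lambda)\psi\|\ge\|P(\lambda+\sigma)\psi\|-\sigma\|\psi\|
 \ge(2J)^{-1}\|\psi\| .
\]
Every $(m+1)$-dimensional subspace of $H_1$ contains a unit vector of
$\Ker B_1^*$. Thus $\delta_m\ge(2J)^{-1}$.

\vskip 5pt
It remains to prove the upper bound in \eqref{main}. Assume $\delta_m>0$, define
$\delta$ by \eqref{delta}, and put
\[
 Q_\delta:=\delta^{-1}Q,\qquad \Sigma:=\Sigma(-\delta,\varrho+1),\qquad
 \Sigma':=\Sigma(-\delta/2,\omega+2).
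\]
If $m=0$, Steps 2--5 are empty, and one takes $\iota=Q_\delta$ and
$\mathbf a=0$ in Step 6.

\step{Step 2. We construct a smooth function $V:\Sigma\to\LL(H;\CC^m)$ with
$\|V\|\le1$ such that $\iota:=(Q_\delta,V)$ satisfies
\begin{equation}\label{iota}
 \|\varphi\|\le40\|\iota(\lambda)\varphi\|
 \quad\text{for }\lambda\in\Sigma,\ \varphi\in H.
\end{equation}}

Consider the grid $\mu_{j,l}:=-\delta+r(j+\ii l)$, where $j\ge0$ and
$l\in\mathbb Z$. Choose $r=c\delta$ so that $Q_\delta$ varies by at most $1/40$
in norm on each cell. Choose partial isometries $V_{j,l}\in\LL(H;\CC^m)$ with
$V_{j,l}^*V_{j,l}=\Pi_{\mu_{j,l}}$.

In each row, multiply $V_{1,l},V_{2,l},\dots$ successively on the left by unitary
matrices, so that the inequality of Lemma \ref{align} holds for
$(V,V')=(V_{j,l},V_{j+1,l})$ with $\Theta=I$. Then let $\Theta_{j,l}$ be the
matrix given by that lemma for $(V,V')=(V_{j,l},V_{j,l+1})$. Real powers of
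unitary matrices are defined with arguments in $(-\pi,\pi]$. Put
\[
 \eta_{j,l}:=\Theta_{j,l}^{-1}\Theta_{j+1,l},\qquad
 \gamma_{0,l}(t):=\Theta_{0,l}^t,\qquad
 \gamma_{j+1,l}(t):=\gamma_{j,l}(t)\eta_{j,l}^t .
\]
Then $\gamma_{j,l}(0)=I$ and $\gamma_{j,l}(1)=\Theta_{j,l}$.

Fix a smooth function $\vartheta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$
near $1$. For $\lambda=\mu_{j,l}+r(s'+\ii t')$ with $s',t'\in[0,1]$, write
$s:=\vartheta(s')$, $t:=\vartheta(t')$ and $\eta:=\eta_{j,l}$. Define
\begin{align*}
 X&:=(1-t)\big((1-s)V_{j,l}+sV_{j+1,l}\big)
 +t\,\eta^{-s}\Theta_{j,l}^{-1}\big((1-s)V_{j,l+1}+sV_{j+1,l+1}\big),\\
 V(\lambda)&:=\gamma_{j,l}(t)\,\eta^{st}X .
\end{align*}
For $t=0$ this equals $(1-s)V_{j,l}+sV_{j+1,l}$, and for $t=1$ it is the same
expression with $l+1$ in place of $l$. For $s=0$ it equals
$\gamma_{j,l}(t)\big((1-t)V_{j,l}+t\Theta_{j,l}^{-1}V_{j,l+1}\big)$, and for
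$s=1$ it is the same expression with $j+1$ in place of $j$. So the definitions
agree on common edges. Near an edge, $V$ is constant in the normal direction.
Hence $V$ is smooth, and clearly $\|V\|\le1$.

To prove \eqref{iota}, fix $\lambda$ in this cell and let
$q(\varphi):=\|Q_\delta(\lambda)\varphi\|+\frac1{40}\|\varphi\|$. By
\eqref{proj}, $\|(I-\Pi_\mu)\varphi\|\le q(\varphi)$ at each of the four corners
$\mu$. Write $L\sim_nL'$ if $\|(L-L')\varphi\|\le nq(\varphi)$ for all $\varphi$.
Going around the cell, we find
\[
 \Theta_{j+1,l}V_{j,l}\sim_3\Theta_{j+1,l}V_{j+1,l}\sim_3V_{j+1,l+1}
 \sim_3V_{j,l+1}\sim_3\Theta_{j,l}V_{j,l}.
\]
Thus $\eta V_{j,l}\sim_{12}V_{j,l}$. Since
$|e^{-\ii s\theta}-1|\le|e^{\ii\theta}-1|$ for $|\theta|\le\pi$ and $0\le s\le1$,
the spectral theorem gives $\eta^{-s}V_{j,l}\sim_{12}V_{j,l}$. So $X$ is a convex
combination of four operators, each of which is $\sim_{18}V_{j,l}$. Therefore
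\[
 \|V(\lambda)\varphi\|=\|X\varphi\|\ge\|V_{j,l}\varphi\|-18q(\varphi)
 \ge\|\varphi\|-19q(\varphi).
\]
This gives $\|\varphi\|\le2\|V\varphi\|+38\|Q_\delta\varphi\|$, and \eqref{iota}
follows.

\step{Step 3. We find a smooth function
$\mathbf a=\left(\begin{smallmatrix}0&0\\ b&a\end{smallmatrix}\right)$, acting on
$\mathcal E:=(H\times U)\oplus\CC^m$, such that
\begin{equation}\label{conn}
 \bar D_{\mathbf a}\iota=0,\qquad \|b\|+\|D_{\mathbf a}\iota\|\le C\delta^{-1},
 \qquad\|F(a)\|+\|F(\mathbf a)\|\le\kappa:=C\delta^{-2}.
\end{equation}}

The unitary function $G:=\gamma_{j,l}(t)\eta^{st}$ is smooth on each row of
cells, and it does not depend on $\tau$ near the horizontal edges. Hence
$\alpha:=\frac{\ii}2(\partial_\tau G)G^{-1}$ is smooth on $\Sigma$. Let
$\iota^+:=(\iota^*\iota)^{-1}\iota^*$, so that $\iota^+\iota=I$ and
$\|\iota^+\|\le40$. Define
\begin{equation}\label{defa}
 (b,\ a):=(0,\ \alpha)+(\db V-\alpha V)\,\iota^+ .
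\end{equation}
Then $bQ_\delta+aV=\db V$. As $Q_\delta$ is holomorphic, this means that
$\bar D_{\mathbf a}\iota=0$.

We prove the estimates on one cell. There $\gamma:=\gamma_{j,l}(t)$ depends on
$\tau$ only, so
\[
 V=\gamma V_0,\quad\gamma^{-1}(\db-\alpha)\gamma=\db-\alpha_0,\quad\text{where }
 V_0:=\eta^{st}X,\ \ \alpha_0:=\tfrac{\ii}2(\partial_\tau\eta^{st})\eta^{-st}.
\]
Conjugation by $\operatorname{diag}(I,\gamma)$ therefore turns
$\bar D_{\mathbf a}$ into $\bar D_{\mathbf a_0}$. Here $\mathbf a_0$, with entries
$b_0$ and $a_0$, is defined by \eqref{defa} from $V_0$, $\alpha_0$ and
$\iota_0:=(Q_\delta,V_0)$. By \eqref{gauge}, the norms in \eqref{conn} may be
computed for $\mathbf a_0$ and $\iota_0$.

Since $\|\log\eta\|\le\pi$ and $r=c\delta$, derivatives of order $n\le2$ of $V_0$
are bounded by $C\delta^{-n}$, and those of $\alpha_0$ by $C\delta^{-n-1}$. With
Lemma \ref{LQ}, this gives $\|d\iota_0\|\le C\delta^{-1}$. The identity
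\[
 d\iota_0^+=-\iota_0^+(d\iota_0)\iota_0^+
 +(\iota_0^*\iota_0)^{-1}(d\iota_0)^*(I-\iota_0\iota_0^+)
\]
then shows that $\|d\iota_0^+\|\le C\delta^{-1}$. Hence
$\|\mathbf a_0\|\le C\delta^{-1}$ and $\|d\mathbf a_0\|\le C\delta^{-2}$. Finally,
$D_{\mathbf a_0}\iota_0=\partial\iota_0+(b_0^*V_0,\,a_0^*V_0)$. All the bounds in
\eqref{conn} follow.

\step{Step 4. We correct $V$ to a holomorphic function.}

Let $g$ be given by Lemma \ref{frame} on $\Sigma$. With
$T_0:=(\varrho+2)\kappa\le C\delta^{-2}$, we have
$\|g^{\pm1}\|\le e^{T_0(x+\delta)}$. With $d\mathrm A$ denoting area measure, put
\[
 Y(\lambda):=-\frac1\pi\int_\Sigma
 \frac{e^{(\lambda-z)^2+T_0(\lambda-z)}}{\lambda-z}\,g(z)b(z)\,d\mathrm A(z).
\]
The kernel is a fundamental solution of $\db$, up to the sign, and it has
Gaussian decay along the strip. So $Y$ is smooth, $\db Y=-gb$, and
$\|Y\|\le C\delta^{-1}e^{T_0(x+\delta)}$. Define
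\[
 \mathbf g:=\begin{pmatrix}I&0\\ Y&g\end{pmatrix},\qquad W:=gV+YQ_\delta .
\]
Then $\db\mathbf g=-\mathbf g\mathbf a$ and $\mathbf g\iota=(Q_\delta,W)$. By
\eqref{conn}, $\db(\mathbf g\iota)=0$. Thus $W$ is holomorphic on $\Sigma$, and
\begin{equation}\label{W}
 \|W\|\le C\delta^{-2}e^{T_0(x+\delta)},\qquad
 \|\mathbf g^{-1}\|\le\exp(C\delta^{-2}).
\end{equation}

\step{Step 5. We define the new control operator.}

Let $T:=3T_0+C_2\delta^{-2}$, with $C_2$ to be chosen, and let
$w(z):=e^{Tz}W(z)$ for $\re z=\varrho$. Lemma \ref{real} provides
$B_w\in\mathcal B_m$ and $Z$, both of norm at most $\exp(C\delta^{-2})$. Move the
line of integration in \eqref{wt} to $\re z=-3\delta/4$. For $\lambda\in\Sigma'$,
the residue theorem gives
\begin{equation}\label{E}
 e^{-T\lambda}\widetilde w(\lambda)=W(\lambda)+E(\lambda),\qquad
 E(\lambda):=\frac1{2\pi\ii}\int_{\re z=-3\delta/4}
 e^{T(z-\lambda)}W(z)\frac{k(z-\lambda)}{z-\lambda}\,dz .
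\end{equation}
In this integral $|z-\lambda|\ge\delta/4$. On $\Sigma'$ we also have
$x+\frac54\delta\le3(x+\frac34\delta)$ and $x+\frac34\delta\ge\frac14\delta$.
Hence \eqref{W} yields
\[
 \|g^{-1}E\|\le C\delta^{-3}
 \exp\big(T_0(x+\tfrac54\delta)-T(x+\tfrac34\delta)\big)
 \le C\delta^{-3}e^{-C_2/(4\delta)},
\]
with $C$ independent of $C_2$. We fix $C_2$, independently of $\delta$, so that
\begin{equation}\label{small}
 \|g^{-1}E\|\le1/160\quad\text{on }\Sigma'.
\end{equation}
Set $B_1:=B_w/\max\{1,\|B_w\|_\ad\}$.

\step{Step 6. We solve a B\'ezout equation for $\iota$.}

Write $D:=D_{\mathbf a}$ and $\bar D:=\bar D_{\mathbf a}$. Let $C_1$ satisfy
$40\|D\iota\|\le C_1\delta^{-1}$, and put $\nu:=\kappa+2C_1^2\delta^{-2}$ and
$\phi:=2\nu x^2$. Denote by $\|\cdot\|_\pm$ the $L^2(\Sigma')$ norms with weights
$e^{\pm\phi}$. We claim that for each $h\in\mathcal A(\Sigma';H)$ there is an
$\mathcal E$-valued function $\xi$ with
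\begin{equation}\label{xi}
 D\xi=0\ \text{ in distributions},\qquad\iota^*\xi=h,\qquad
 \|\xi\|_-\le80\|h\|_- .
\end{equation}
It is enough to prove that
\begin{equation}\label{dual}
 \Big|\int_{\Sigma'}\langle p,h\rangle\,d\mathrm A\Big|
 \le80\|h\|_-\|\bar Df+\iota p\|_+
 \quad\text{for }f\in C_c^\infty(\Sigma';\mathcal E),\ p\in C_c^\infty(\Sigma';H).
\end{equation}
Indeed, the Riesz theorem then gives $\xi$ with $\|\xi\|_-\le80\|h\|_-$ and
$\int\langle\bar Df+\iota p,\xi\rangle=\int\langle p,h\rangle$ for all $f$ and
$p$. This is \eqref{xi}.

Replace $(f,p)$ by $(f-\iota\iota^+f,\ p+\db(\iota^+f))$. Since $\bar D\iota=0$
and $\partial h=0$, neither side of \eqref{dual} changes. So we may assume that
$\iota^*f=0$. Applying $\db$ to this relation gives
$\iota^*\bar Df=-(D\iota)^*f$. Hence, at each point, the orthogonal projection of
$\bar Df$ onto $\Ran\iota$ has norm at most $C_1\delta^{-1}\|f\|$. The projection
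of $\bar Df$ onto $(\Ran\iota)^\perp$ equals that of $f_1:=\bar Df+\iota p$.

Next, $e^{\phi/2}\bar De^{-\phi/2}=\bar D_{\mathbf a'}$ with
$\mathbf a':=\mathbf a+\frac12\db\phi$, and $F(\mathbf a')=F(\mathbf a)+\nu I$.
For a test function $f_0$, integration by parts gives
\[
 \|\bar D_{\mathbf a'}f_0\|_{L^2}^2=\|D_{\mathbf a'}f_0\|_{L^2}^2
 +\int\langle F(\mathbf a')f_0,f_0\rangle\,d\mathrm A .
\]
Taking $f_0=e^{\phi/2}f$, we obtain
\[
 2C_1^2\delta^{-2}\|f\|_+^2\le\|\bar Df\|_+^2
 \le\|f_1\|_+^2+C_1^2\delta^{-2}\|f\|_+^2 .
\]
Thus $C_1\delta^{-1}\|f\|_+\le\|f_1\|_+$. Projecting $\iota p=f_1-\bar Df$ onto
$\Ran\iota$ now gives $\|\iota p\|_+\le2\|f_1\|_+$. By \eqref{iota},
$\|p\|_+\le80\|f_1\|_+$, which proves \eqref{dual}.

\step{Step 7. We estimate the cost.}

Given $h$ and $\xi=(\xi_1,\xi_2)$ as in \eqref{xi}, let
$\zeta=(\zeta_1,\zeta_2):=(\mathbf g^*)^{-1}\xi$. From
$\db\mathbf g=-\mathbf g\mathbf a$ we get $\mathbf g^*\partial\zeta=D\xi=0$. So
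$\zeta$ is antiholomorphic, and
\[
 Q_\delta^*\zeta_1+W^*\zeta_2=h,\qquad g^*\zeta_2=\xi_2 .
\]
The function $h_1:=-E^*\zeta_2=-(g^{-1}E)^*\xi_2$ is antiholomorphic, and
$\|h_1\|_-\le\frac12\|h\|_-$ by \eqref{small}. Repeat the construction with $h_1$
in place of $h$, and so on, and add the solutions. Using \eqref{W} and
$0\le\phi\le C\delta^{-2}$, we obtain
$\zeta\in\mathcal A(\Sigma';\mathcal E)$ with
\[
 Q_\delta^*\zeta_1+(W+E)^*\zeta_2=h,\qquad
 \|\zeta\|_{L^2}\le\exp(C\delta^{-2})\|h\|_{L^2}.
\]
By \eqref{E} and \eqref{realid}, $W+E=e^{-T\lambda}(B_w^*N-ZQ)$. Substituting
this, we find antiholomorphic $\zeta_1',\zeta_2'$ with
\[
 Q^*\zeta_1'+(B_1^*N)^*\zeta_2'=h,\qquad
 \|(\zeta_1',\zeta_2')\|_{L^2}\le\exp(C\delta^{-2})\|h\|_{L^2}.
\]
This is the hypothesis of Theorem \ref{strip} for the system $[A,(B,B_1)]$, with
$d=\delta/2$. Since $\|B_1\|_\ad\le1$, we conclude that
$J(A,(B,B_1))\le\exp(C\delta^{-2})$. Theorem \ref{T1} is proved.
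\end{proof}

\begin{remark}\label{weak}
Let $B_1\in\LL(\CC^m;H_{-1})$ be arbitrary. Suppose that, for each $y_0$, some
$u\in L^2(\RR^+;U)$ and some distribution $v$ produce a trajectory in
$L^2(\RR^+;H)$. This includes the open-loop stabilizability of \cite{RZ}. The
triples $(y_0,y,u)$ that satisfy \eqref{tested} for all $\psi\in\Ker B_1^*$ form
a closed subspace of $H\times L^2\times L^2$, and this subspace projects onto
$H$. The open mapping theorem supplies the constant $J$ of Step 1. Hence
$\delta_m(A,B)>0$, and $m$ admissible inputs stabilize the system too.
\end{remark}

From now on, constants may also depend on $m$ and on the system. The remaining
two theorems rest on the following lemma, which says that the Hautus inequality
can degenerate only near a sparse set of frequencies.

\begin{lemma}\label{sparse}
Assume $(A_1)$--$(A_3)$ and $\delta_m(A,B)>0$, and define $\delta$ by
\eqref{delta}. There are $c>0$, $n\ge1$ and a set
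$\Lambda\subset\Sigma(-\delta,\omega+2)$, with at most $n$ points in each
horizontal band of height one, such that
\begin{equation}\label{dist}
 s_0(Q(\lambda))\ge c\min\{1,\dist(\lambda,\Lambda)\}^n
 \quad\text{for }\re\lambda\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $r\in(0,\delta/10]$ such that $\|Q(\lambda)-Q(\mu)\|\le\delta/2$ whenever
$\re\mu>-r$ and $|\lambda-\mu|\le8r$.

\step{Step 1. We prove a local estimate.}

Let $\re\mu>-r$ and $s_0(Q(\mu))\ge\varepsilon>0$. The constants in this step
depend on $\varepsilon$ but not on $\mu$. Put
$L:=(Q(\mu)^*Q(\mu))^{-1}Q(\mu)^*$. Then $\|L\|\le\varepsilon^{-1}$, and
$\|(I-\Pi_\mu)L\|\le\delta^{-1}$ by \eqref{proj}. For $|\lambda-\mu|\le8r$, define
\[
 K_1:=(I-\Pi_\mu)L(Q(\lambda)-Q(\mu)),\qquad
 K_2:=\Pi_\mu L(Q(\lambda)-Q(\mu))(I+K_1)^{-1}.
\]
Then $\|K_1\|\le\frac12$, $\|K_2\|\le\varepsilon^{-1}$ and
$LQ(\lambda)=(I+K_2)(I+K_1)$. The range of $K_2$ lies in $\Ran\Pi_\mu$. Let
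$\Delta(\lambda)$ be the determinant of $I+K_2$ on that space. It is holomorphic,
$\Delta(\mu)=1$ and $|\Delta|\le C_0:=(1+\varepsilon^{-1})^m$. Cramer's rule gives
$s_0(Q(\lambda))\ge c|\Delta(\lambda)|$.

By Jensen's formula, $\Delta$ has at most $\log_2C_0$ zeros $z_i$ in
$|\lambda-\mu|\le4r$. The function $\Delta(\lambda)\prod_i4r/(\lambda-z_i)$ has no
zero in this disc. It is bounded by $C_0$, by the maximum principle on the disc
of radius $8r$, and its modulus at $\mu$ is at least $1$. By Harnack's
inequality, its modulus is at least $C_0^{-2}$ for $|\lambda-\mu|\le2r$. Hence
\eqref{dist} holds on this last disc, with $\Lambda_\mu:=\{z_i\}$ in place of
$\Lambda$.

\step{Step 2. We propagate the estimate to the left.}

For $\re\lambda\ge\omega+1$ we have $s_0(P(\lambda))\ge M^{-1}$, so $s_0(Q)$ is
bounded below there by \eqref{compare}. On each line $\im\lambda=lr$ with
$l\in\mathbb Z$, apply Step 1 at $\mu=\omega+1+\ii lr$. The segment
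$[\mu-r,\mu-r/2]$ contains a point at distance at least $r/(4\#\Lambda_\mu+4)$
from $\Lambda_\mu$. At this point $s_0(Q)$ has a lower bound independent of $l$,
and we apply Step 1 there. We continue until the centre has nonpositive real
part. The number of steps is at most $2(\omega+1)/r+1$, so all constants are
independent of $l$. The discs of radius $2r$ around the centres cover the strip
$0\le\re\lambda\le\omega+1$. The union $\Lambda$ of the sets $\Lambda_\mu$ has
the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For $B_1\in\mathcal B_m$, let
$\theta(\lambda,B_1):=s_0\big((Q(\lambda),B_1^*N(\lambda))\big)$. On
$\re\lambda\ge-1$, this function is Lipschitz in $\lambda$, and it is Lipschitz
in $B_1$ uniformly in $\lambda$. By \eqref{compare} and Theorem \ref{T1} with
$m=0$, the system $[A,(B,B_1)]$ is stabilizable if and only if
$\inf_{\re\lambda\ge0}\theta(\lambda,B_1)>0$. So the stabilizing operators form
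an open set.

\step{Step 1. We reduce the density to separated sequences.}

Let $\Lambda$ be given by Lemma \ref{sparse}. For $\Lambda'\subset\Lambda$, the
set $\mathcal O(\Lambda'):=\{B_1:\inf_{\Lambda'}\theta(\cdot,B_1)>0\}$ is open.
If $B_1\in\mathcal O(\Lambda)$, then $\theta(\cdot,B_1)$ is bounded below on a
uniform neighbourhood of $\Lambda$. By \eqref{dist}, it is also bounded below on
the rest of the right half-plane. So it suffices to show that
$\mathcal O(\Lambda)$ is dense.

For any $\ell>0$, the set $\Lambda$ is a finite union of sets
$\Lambda'=\{\lambda_j\}$ whose imaginary parts $\tau_j$ are $\ell$-separated. A
finite intersection of open dense sets is dense. Hence we only need the density
of each $\mathcal O(\Lambda')$, for one large $\ell$.

\step{Step 2. We interpolate on $\Lambda'$.}

For $\sigma\in(0,1)$, put
\[
 \Phi(z):=\frac1{2\pi}\int_{-\sigma}^{\sigma}
 \frac{k(\varrho+\ii\tau-z)}{\varrho+\ii\tau-z}\,d\tau .
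\]
Since $k>0$ on $\RR$, we can fix $\sigma$ so that $|\Phi|\ge c>0$ on
$[-1,\omega+2]$. Also $|\Phi(z)|\le C(1+|\im z|)^{-2}$ on $\Sigma(-1,\omega+2)$.
If $w(\varrho+\ii\tau)=\sum_j\mathbf 1_{\{|\tau-\tau_j|\le\sigma\}}w_j$, then
$\widetilde w(\lambda_i)=\sum_j\Phi(\lambda_i-\ii\tau_j)w_j$. For large $\ell$,
the off-diagonal entries in each row of this matrix have total modulus at most
$c/2$. Hence, for every bounded sequence $(L_j)$ in $\LL(H;\CC^m)$, a Neumann
series gives $w$ with $\widetilde w(\lambda_j)=L_j$ and
$\|w\|_\infty\le C\sup_j\|L_j\|$.

\step{Step 3. We prove $(i)$ and $(ii)$.}

Fix $B_1\in\mathcal B_m$ and $\varepsilon\in(0,1)$, and write
$\Pi_j:=\Pi_{\lambda_j}$. Since $\dim\Ran\Pi_j\le m$, the restriction of
$B_1^*N(\lambda_j)$ to $\Ran\Pi_j$ factors as $I_jR_j$, where $R_j\ge0$ and
$I_j:\Ran\Pi_j\to\CC^m$ is an isometry. Apply Step 2 with
$L_j:=\varepsilon I_j\Pi_j$. Then $\|B_w\|_\ad\le C\varepsilon$. By \eqref{proj}
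and \eqref{realid},
\[
 \varepsilon\|\Pi_j\varphi\|\le\|(B_1^*N(\lambda_j)+L_j)\Pi_j\varphi\|
 \le\|(B_1+B_w)^*N(\lambda_j)\varphi\|+C\|Q(\lambda_j)\varphi\|,
\]
with $C$ independent of $j$. Together with \eqref{proj}, this gives
$B_1+B_w\in\mathcal O(\Lambda')$. So $(i)$ holds.

The necessity in $(ii)$ follows from Theorem \ref{T1}. For the converse, note
that replacing $A$ by $A+\beta I$ only changes the norm of $\mathcal B_m$ to an
equivalent one. Also, stabilizability of $[A+\beta I,(B,B_1)]$ implies the same
for all smaller $\beta$. Apply $(i)$ for $\beta=1,2,\dots$ and use Baire's
theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Choose $\beta\in(0,1)$ with $3\beta<\delta_m(A,0)$. Apply Lemma \ref{sparse} and
\eqref{compare} to $[A+3\beta I,0]$, and translate back. We obtain a set
$\Lambda$ in a vertical strip, with at most $n$ points in each band of height
one, such that
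\[
 \|(\lambda I-A^*)\psi\|\ge c\min\{1,\dist(\lambda,\Lambda)\}^n\|\psi\|
 \quad\text{for }\re\lambda>-3\beta,\ \psi\in H_1 .
\]
The set $\{\re\lambda>-3\beta\}\setminus\Lambda$ is connected and meets the
resolvent set of $A^*$. It contains no approximate eigenvalue, hence no boundary
point of the spectrum. So it lies in the resolvent set. The singularities of the
resolvent in this half-plane are thus poles of order at most $n$. Their
eigenspaces have dimension at most $m$, so their algebraic multiplicities are at
most $mn$.

Take $0<\varepsilon<\beta/(2n+2)$ such that no two points of $\Lambda$ are at
distance exactly $2\varepsilon$. Each component of
$\{\dist(\cdot,\Lambda)<\varepsilon\}$ contains at most $n$ points of $\Lambda$
and has diameter less than $\beta$. Let $\Omega_j$ be the components that meet
$\{\re\lambda\ge-\beta\}$. The resolvent is uniformly bounded on their
boundaries, and on $\{\re\lambda\ge-\beta\}\setminus\bigcup_j\Omega_j$.

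Let $E_j$ be the Riesz projection of $A^*$ for $\Omega_j$. Its rank is at most
$mn^2$. Choose an integer $l_j$ within distance one of $\im\Omega_j$. Each integer
is chosen a bounded number of times, and integration over $\partial\Omega_j$
gives $\|((\varrho+\ii l_j)I-A^*)E_j\|\le C$. Therefore
\[
 \sum_j\|E_j\varphi\|^2
 \le C\sum_{l\in\mathbb Z}\|((\varrho+\ii l)I-A^*)^{-1}\varphi\|^2
 \le C\|\varphi\|^2 .
\]
The last inequality is Parseval's identity for the $2\pi$-periodization of
$\mathbf 1_{t>0}e^{-\varrho t}S^*(t)\varphi$. The same estimate holds for the
adjoints $E_j^*$. By duality, every finite sum satisfies
$\|\sum E_j\varphi\|^2\le C\sum\|E_j\varphi\|^2$, and likewise for the adjoints.
So $E_\infty:=\sum_jE_j$ converges strongly to a projection that commutes with
$S^*(\cdot)$, and the spaces $\Ran E_j^*$ form a Riesz basis of
$H_u:=\Ran E_\infty^*$.

The function $(\lambda I-A^*)^{-1}(I-E_\infty)$ extends holomorphically to each
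$\Omega_j$. By the maximum principle, it is bounded on $\re\lambda>-\beta$. The
Gearhart--Pr\"uss--Huang theorem \cite[Theorem V.1.11]{EN} shows that
$\|S^*(t)(I-E_\infty)\|$ decays exponentially. So $H_s:=\Ker E_\infty^*$ has the
stated property.
\end{proof}

\section{Applications}

\subsection{Networks of transport equations}

Let $\ell_1,\dots,\ell_n>0$, $K\in\CC^{n\times n}$ and $L\in\CC^{n\times p}$.
Write $y(t,\ell):=(y_j(t,\ell_j))_{j\le n}$, and consider
\begin{equation}\label{net}
 \partial_ty_j+\partial_xy_j=0\ \text{ in }\RR^+\times(0,\ell_j),\qquad
 y(t,0)=Ky(t,\ell)+Lu(t).
\end{equation}
Here $H=\prod_jL^2(0,\ell_j)$, $A^*\psi=\psi'$ with the boundary condition
$\psi(\ell)=K^*\psi(0)$, and $B^*\psi=L^*\psi(0)$. The method of characteristics
shows that $(A_1)$--$(A_3)$ hold. Let
$G(\lambda):=\operatorname{diag}(e^{\lambda\ell_j})$, and let $\mathcal G$ be the
closure of $\{G(\lambda):\re\lambda\ge0\}$.

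\begin{theorem}
The least number of admissible scalar inputs that must be added to \eqref{net} to
make it stabilizable is
\[
 m^*:=\max_{G\in\mathcal G}\dim\big(\Ker(G-K^*)\cap\Ker L^*\big).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{T1}, we must show that $\delta_m(A,B)=0$ if and only if $m<m^*$.

Let $G=\lim_iG(\lambda_i)$ attain the maximum. For
$v\in\Ker(G-K^*)\cap\Ker L^*$, put
\[
 \psi_j(x):=e^{\lambda_ix}(v_j-x\ell_j^{-1}v'_j),\qquad
 v':=v-G(\lambda_i)^{-1}K^*v .
\]
Then $\psi\in H_1$ and $B^*\psi=0$. As $i\to\infty$, we have $|v'|=o(|v|)$, so
$\|P(\lambda_i)\psi\|=o(\|\psi\|)$ uniformly on a space of dimension $m^*$. Hence
$\delta_m=0$ for $m<m^*$.

Conversely, let $\delta_m=0$. Then there are $\lambda_i$ with
$0\le\re\lambda_i\le\omega+1$, and spaces of dimension $m+1$ on which
$\|P(\lambda_i)\psi\|=o(\|\psi\|)$. Integration in $x$ gives
$\sup_x|\psi_j(x)-e^{\lambda_ix}\psi_j(0)|=o(\|\psi\|)$. So, for large $i$, the
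vectors $v=\psi(0)$ fill a space of dimension $m+1$, on which
$|(G(\lambda_i)-K^*)v|+|L^*v|=o(|v|)$. Passing to a subsequence along which these
spaces and the matrices $G(\lambda_i)$ converge, we get $m^*\ge m+1$.
\end{proof}

For example, let $n\ge3$, $L=0$ and $Kv:=\frac2n(\sum_jv_j)(1,\dots,1)^\top-v$,
with rationally independent lengths. Then $A$ is skew-adjoint, and all its
eigenvalues are simple. Indeed, if $\Ker(G(\lambda)-K)$ had dimension at least
two, it would contain some $v\ne0$ with $\sum_jv_j=0$. This would force
$e^{\lambda\ell_j}=-1$ for two indices, which is impossible. On the other hand,
$-I\in\mathcal G$ by Kronecker's theorem, and $K$ is not diagonal. Hence exactly
$n-1$ inputs are needed.

\subsection{Distance to uncontrollability of large matrices}

\begin{theorem}
There is an absolute constant $C$ with the following property. Let
$A\in\CC^{n\times n}$ with $\|A\|\le1$, and let $0<\delta\le1$. Suppose that, for
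every $\lambda\in\CC$, at most $m$ singular values of $\lambda I-A$ are smaller
than $\delta$. Then there is $B\in\CC^{n\times m}$ with $\|B\|\le1$ and
\[
 \|(\lambda I-A^*)\psi\|+\|B^*\psi\|\ge e^{-C/\delta^2}\|\psi\|
 \quad\text{for }\lambda\in\CC,\ \psi\in\CC^n .
\]
\end{theorem}

\begin{proof}
Apply the upper bound in \eqref{main} to $[A+2I,0]$, with $M=1$ and $\omega=3$.
We obtain $B_1$ with $\|B_1\|_\ad\le1$ and $J(A+2I,B_1)\le e^{C/\delta^2}$. The
lower bound in \eqref{main}, with $m=0$, gives the inequality for $B_1$ when
$\re\lambda\ge-2$. For $\re\lambda<-2$ it is trivial. By Lemma \ref{LQ},
$\|B_1\|$ is bounded by an absolute constant, and we divide $B_1$ by this
constant.
\end{proof}

\subsection{Finite difference approximation of the wave equation}

Consider the three-point semi-discretization of the Dirichlet wave equation on
$(0,1)$, with mesh $h=1/(n+1)$. In the discrete energy space, its generator $A_h$
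is skew-adjoint, with eigenvalues $\pm\ii\omega_j$, where
$\omega_j=\frac2h\cos\frac{j\pi h}2$ and $1\le j\le n$. Boundary observability is
known not to be uniform in $h$ \cite{IZ}. The next result counts the inputs
needed for uniform stabilization, whatever their shape.

\begin{theorem}
Let $1\le m_h<n$. Then $\sup_hJ_{m_h}(A_h,0)<+\infty$ if and only if
$\inf_hm_h\sqrt h>0$.
\end{theorem}

\begin{proof}
The number $2\delta_m(A_h,0)$ is the smallest length of an interval that contains
$m+1$ of the numbers $\pm\omega_j$. An interval containing numbers of both signs
has length at least $2\omega_n\ge4$. For $i<j$,
\[
 \omega_i-\omega_j=\frac4h\sin\frac{(j+i)\pi h}4\sin\frac{(j-i)\pi h}4
 \in\Big[h(j^2-i^2),\ \frac{\pi^2}4h(j^2-i^2)\Big].
\]
Hence
$\min\{2,\frac12hm(m+2)\}\le\delta_m(A_h,0)\le\frac{\pi^2}8hm(m+2)$ for
$1\le m<n$. The result follows from \eqref{main} with $M=1$ and $\omega=0$.
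\end{proof}

\section{Appendix}

We use two classical facts.
\begin{enumerate}
\item[(F1)] If $a$ is a smooth $m\times m$ matrix function on a planar domain,
then $\db\Xi=a\Xi$ has a smooth invertible solution there. Indeed, $\db-a$
defines a holomorphic vector bundle \cite{KM}, and every such bundle over a
noncompact Riemann surface is trivial \cite[Theorem 30.4]{Forster}.
\item[(F2)] A continuous positive definite matrix function on the unit circle
equals $O^*O$ almost everywhere, where $O$ and $O^{-1}$ are bounded and
holomorphic in the disc and the boundary values are radial limits \cite{WM}.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{frame}]
Let $f$ be a nowhere vanishing vector function with $\bar D_af=0$. Then
$\partial|f|^2=\langle D_af,f\rangle$ and
$\db\partial|f|^2=\langle F(a)f,f\rangle+|D_af|^2$. The Cauchy--Schwarz inequality
gives
\[
 \partial\db\log|f|^2\ge-\kappa .
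\]
If instead $D_af=0$, then $\db|f|^2=\langle\bar D_af,f\rangle$ and
$\partial\db|f|^2=-\langle F(a)f,f\rangle+|\bar D_af|^2$, and the same bound
follows. In both cases the function
\begin{equation}\label{sub}
 \log|f|^2-2\kappa(x-x_0)(x_1-x)
\end{equation}
is subharmonic.

Take $\Xi$ from (F1), and let $\Omega$ be a rectangle whose closure lies in the
strip. A conformal map of the disc onto $\Omega$ extends to a homeomorphism of
the closures. Using this map and (F2), we find a holomorphic function $O$ on
$\Omega$, bounded with bounded inverse, such that $O^*O=\Xi^*\Xi$ almost
everywhere on $\partial\Omega$. Then $g:=O\Xi^{-1}$ satisfies $\db g=-ga$, and its
boundary values are unitary almost everywhere.

For a unit vector $v$, we have $\bar D_a(g^{-1}v)=0$ and $D_a(g^*v)=0$. For these
two choices of $f$, the function \eqref{sub} is bounded and subharmonic, with
nonpositive boundary values almost everywhere. So it is nonpositive. This is the
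asserted bound on $\Omega$. Finally, exhaust the strip by rectangles. The
functions $O=g\Xi$ and their inverses are locally uniformly bounded, so Montel's
theorem gives a solution on the whole strip.
\end{proof}

The last result shows that $\delta_m^{-2}$ in \eqref{main} cannot be replaced by
a function of smaller order.

\begin{proposition}\label{sharp}
There is an absolute constant $c>0$ such that, for all $m,n\ge1$, some matrix $A$
with $\|A\|\le2$ satisfies $\delta_m(A,0)\ge n^{-1/2}$ and
$J_m(A,0)\ge ce^{n/8}$.
\end{proposition}

\begin{proof}
On $\CC^{n+1}$, with orthonormal basis $e_0,\dots,e_n$, let $Te_0:=0$ and
$Te_j:=\sqrt{j/n}\,e_{j-1}$. Define $A^*:=(I+T)\otimes I$ on
$\CC^{n+1}\otimes\CC^m$. For $\varphi\perp e_n$ and $z\in\CC$,
\[
 \|(\bar zI-T^*)\varphi\|^2=\|(zI-T)\varphi\|^2+n^{-1}\|\varphi\|^2 .
\]
A square matrix and its adjoint have the same singular values. Hence
$\delta_m(A,0)\ge n^{-1/2}$.

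Let $\psi_z:=\sum_{j=0}^n(\sqrt n\,z)^je_j/\sqrt{j!}$. For $|z|\le\frac12$, we have
$\|\psi_z\|\ge1$ and
\[
 \|(zI-T)\psi_z\|=|z|^{n+1}(n^n/n!)^{1/2}\le(\sqrt e/2)^n\le e^{-n/8}.
\]
For $|z|=\frac12$, Markov's inequality for the Poisson distribution with mean
$n/4$ gives $\|\psi_z\|^2\ge\frac34e^{n/4}$.

Let $B_1\in\mathcal B_m$ with $\|B_1\|_\ad\le1$. By Lemma \ref{LQ},
$\|B_1\|\le C$ with an absolute constant. Define an $m\times m$ matrix polynomial
by $p(z)v:=B_1^*(\psi_z\otimes v)$. There are two cases.
\begin{itemize}
\item If $\det p$ has a zero $z$ with $|z|\le\frac12$, choose a unit vector
$v\in\Ker p(z)$.
\item Otherwise, the minimum modulus principle gives $z$ with $|z|=\frac12$ and
$|\det p(z)|\le|\det p(0)|\le C^m$. Choose a unit vector $v$ with $|p(z)v|\le C$.
\end{itemize}
In both cases, testing with $\psi_z\otimes v$ at $\lambda=1+z$ shows that
$\delta_0(A,B_1)\le C'e^{-n/8}$, with $C'$ absolute. Step 1 in the proof of
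Theorem \ref{T1} then gives $J(A,B_1)\ge ce^{n/8}$.
\end{proof}

\end{document}
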